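\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\operatorname{KL}}

\title{A characterization of stable and robust sampling strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krahmer and Ward showed that about $s\|\kappa\|_2^2$ samples suffice for stable and robust recovery of $s$-sparse signals, where $\kappa$ is the local coherence between the sensing and sparsity bases and the samples are drawn proportionally to $\kappa^2$. We ask which densities give this guarantee, and at what cost, for an arbitrary pair of bases. The answer is governed by a deterministic concave functional of the density, the \emph{retained energy}. If it is small, every decoder fails. If it is not, $\ell_1$-minimization succeeds after logarithmic oversampling. No boundedness or moment assumption is needed beyond orthonormality. One consequence is that one of the two factors $\kappa$ can always be replaced by a typical size of the basis functions. For $d$-fold tensor powers and subexponential sparsity, we find the exact exponential growth rate of the optimal number of samples. It is a Shannon capacity with a coherence correction. For tensor Chebyshev polynomials of unrestricted degree, the thresholds for robust recovery, for stable and robust recovery, and for the restricted isometry property are $(e/2)^d$, $(\sqrt e)^d$ and $2^d$, up to subexponential factors.
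\end{abstract}

\section{Introduction}

In imaging and in function approximation, the type of measurement is usually dictated by the application, and the sparsity basis by the class of signals. What remains to be designed is the distribution of the samples. When the two systems are incoherent, uniform sampling is close to optimal \cite{RV}. When they are coherent, the choice of distribution can change the required number of samples by a power of the dimension.

\subsection{Sampling coherent systems}

Following related ideas in \cite{PVW,RW}, Krahmer and Ward \cite{KW} gave a rule that applies to any two orthonormal bases. Let $\kappa_j$ be the largest correlation of the $j$-th sensing vector with an element of the sparsity basis. If rows are drawn proportionally to $\kappa_j^2$ and rescaled, then $s\|\kappa\|_2^2$ rows, up to logarithms, give the restricted isometry property of order $s$. Recovery by $\ell_1$-minimization is then stable under sparsity defects and robust to noise in a weighted norm.

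This rule has many descendants. They include coherence-optimal and Christoffel-weighted sampling of polynomial expansions \cite{HD,JNZ}, extensions to Riesz systems \cite{BDJR}, densities adapted to a given support \cite{ABB}, and optimized schemes with denoising guarantees \cite{PSSY,PSY}. In this literature a density is generally called optimal when it minimizes the coherence parameter in a sufficient condition. This leaves open whether another density needs far fewer samples.

There is reason to expect that it might. Sparse recovery can succeed for heavy-tailed matrices that lack the restricted isometry property \cite{LM,DLR,Ol}, and envelope estimates improve on uniform bounds for Legendre polynomials \cite{TW}. These results assume small-ball, moment or envelope conditions. Conversely, examples in \cite{LM} show that rare large entries can defeat $\ell_1$-minimization. We know of no earlier condition that is both necessary and sufficient for general systems, even up to polynomial factors in $s$.

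\subsection{Contributions of this paper}

We keep the sampling model, the noise model and the error bound of \cite{KW}, and ask:
\begin{quote}
\emph{Given an arbitrary pair of orthonormal bases, which sampling densities are stable and robust, and how many samples does each of them need?}
\end{quote}
Theorems \ref{thm:nec} and \ref{thm:suf} answer this question up to logarithmic factors in the number of samples and a constant factor in the sparsity. The criterion looks at one sample at a time. It charges each sample the cost of hiding it by a small change in the coefficients, and integrates this cost. We show that these separate changes can be combined into one signal that no decoder can detect, and that up to logarithms there is no other obstruction. The same argument characterizes robust recovery of exactly sparse signals.

The criterion gives an explicit improvement of the local coherence rule (Corollary \ref{cor:beta}). It also determines the optimal number of samples for tensor powers of any system, on the exponential scale and for subexponential sparsity (Theorem \ref{thm:tensor}). For tensor Chebyshev expansions with arbitrary supports, coherence bounds carry a factor $2^d$ \cite{ABW,CIV}. We reduce it to $e^{d/2+o(d)}$ when $\log s=o(d)$, and show that no density does better. We also show that the factor $2^d$ returns for exponentially large $s$ (Theorem \ref{thm:cheb}).

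\subsection{Outline}

Section \ref{sec:prelim} sets up the model, and Section \ref{sec:main} states the results. Section \ref{sec:back} recalls the probabilistic tools, which Section \ref{sec:unif} uses to prove a lower bound for arbitrary random vectors. The characterization is proved in Section \ref{sec:rec}. Sections \ref{sec:tensor} and \ref{sec:ill} treat tensor powers and examples, and Section \ref{sec:sum} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $y\cdot x=\sum_k y_kx_k$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The number of nonzero entries is $\|x\|_0$, and $\sigma_s(x)_1=\min_{\|z\|_0\le s}\|x-z\|_1$. Logarithms are natural. The positive constants $c,C$, and those hidden in $\lesssim$ and $\gtrsim$, are absolute unless stated otherwise.

Let $\psi_1,\dots,\psi_N$ be orthonormal on a $\sigma$-finite measure space $(T,\mu)$, and put
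\[
a(t)=(\psi_k(t))_{k\in[N]},\qquad f_x(t)=a(t)\cdot x,\qquad
K_S(t)=\sum_{k\in S}|\psi_k(t)|^2,\qquad \kappa(t)=\max_k|\psi_k(t)|.
\]
For two orthonormal bases of $\C^N$, take counting measure on $T=[N]$ and let $\psi_k(j)$ be the inner product of the $j$-th sensing vector with the $k$-th sparsity vector. Then $\kappa$ is the local coherence of \cite{KW}.

\subsection{Sampling strategies and guarantees}

Let $\nu$ be a probability density with respect to $\mu$, and draw $t_1,\dots,t_m$ independently from it. The preconditioned sampling matrix is
\[
A=\Big(\psi_k(t_i)\big/\sqrt{m\nu(t_i)}\Big)_{i\in[m],\,k\in[N]} .
\]
The data are $y=Ax+e$ with $\|e\|_2\le\varepsilon$, which is the weighted noise model of \cite{KW}. This normalization respects model error: if $e$ comes from a fixed function $g$ added to $f_x$, then $\E\|e\|_2^2\le\|g\|_{L^2(\mu)}^2$.

\begin{definition}
Let $s\ge1$ be an integer and $D\ge1$. We consider three properties of $A$.
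\begin{itemize}
\item[$(R_0)$] \emph{Robust recovery.} For every $\varepsilon\ge0$ there is a map $\Delta$ with $\|x-\Delta(Ax+e)\|_2\le D\varepsilon$ for all $s$-sparse $x$ and all $\|e\|_2\le\varepsilon$.
\item[$(R_1)$] \emph{Stable and robust recovery.} For every $\varepsilon\ge0$ there is a map $\Delta$ with
\[
\|x-\Delta(Ax+e)\|_2\le D\big(\sigma_s(x)_1/\sqrt s+\varepsilon\big)\qquad\text{for all }x\in\C^N,\ \|e\|_2\le\varepsilon .
\]
\item[$(R_2)$] \emph{Restricted isometry.} $\frac12\|x\|_2^2\le\|Ax\|_2^2\le\frac32\|x\|_2^2$ for all $s$-sparse $x$.
\end{itemize}
We call $s$ the order and $D$ the constant of the property.
\end{definition}

\subsection{Retained energy}

Fix $s$. A pair $(S,x)$ is \emph{admissible} if $|S|\le s$ and $x$ is a unit vector supported on $S$. We use the penalties
\[
P_0(z)=\|z\|_0/s,\qquad P_1(z)=\|z\|_1/\sqrt s .
\]

\begin{definition}[Retained energy]
For $p\in\{0,1\}$ and an integrable function $\tau\ge0$ on $T$, let
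\begin{equation}\label{eq:Phi}
\Phi_{S,x}(t)=\min_{z\in\C^N}\Big\{|f_{x-z}(t)|^2+\tau(t)\big(\|z\|_2^2+P_p(z_{S^c})\big)\Big\}.
\end{equation}
The retained energy of $\tau$ is
\[
\lambda^{(p)}_s(\tau)=\inf_{(S,x)\text{ admissible}}\ \int_T\Phi_{S,x}\,d\mu .
\]
\end{definition}

One should think of $\tau$ as the intensity $m\nu$ of the samples. At each point, \eqref{eq:Phi} allows the value $f_x(t)$ to be reduced by a correction $z$, at a price proportional to the expected number of samples there. Taking $z=0$ gives $\lambda_s^{(p)}\le1$. The functional is nondecreasing and concave in $\tau$, because \eqref{eq:Phi} is a minimum of nondecreasing affine functions of $\tau(t)$.

\section{Main results}\label{sec:main}

The first theorem shows that retained energy is necessary, whatever the decoder.

\begin{theorem}\label{thm:nec}
For every orthonormal system, every density $\nu$, all $m,s,D\ge1$ and $p\in\{0,1\}$,
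\[
\PP\big(A\text{ has }(R_p)\text{ with order $s$ and constant $D$}\big)\le 11\,D\sqrt{\lambda_s^{(p)}(m\nu)} .
\]
\end{theorem}

The second shows that it is sufficient. For $0<\delta\le1/2$ we abbreviate
\[
L=\log^2(2m)\log(2sN)+\log(1/\delta).
\]

\begin{theorem}\label{thm:suf}
Let $p\in\{0,1\}$, suppose that $\lambda_s^{(p)}(\tau)\ge\lambda>0$, and sample from the density proportional to $\tau$. If
\begin{equation}\label{eq:m}
m\ge C\lambda^{-1}L\int_T\tau\,d\mu,
\end{equation}
then the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If $p=0$, then $\|Ax\|_2^2\ge c\lambda\|x\|_2^2$ for all $s$-sparse $x$. Hence $(R_0)$ holds with every order $k\le s/2$ and constant $C/\sqrt\lambda$.
\item[(b)] If $p=1$, then for all $x\in\C^N$, all $\|e\|_2\le\varepsilon$ and all integers $1\le k\le c\lambda s$, every minimizer $x^\#$ of $\|z\|_1$ subject to $\|Az-Ax-e\|_2\le\varepsilon$ satisfies
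\[
\|x-x^\#\|_2\lesssim\frac{\sigma_k(x)_1}{\sqrt k}+\frac{\varepsilon}{\sqrt\lambda}.
\]
\end{itemize}
\end{theorem}

Thus a guarantee that holds with probability $1/2$ forces $\lambda_s^{(p)}(m\nu)\ge(22D)^{-2}$. Conversely, this inequality gives the guarantee back after oversampling by $O(D^2L)$, with constant $O(D)$ and order $\lfloor cs/D^2\rfloor$. In this sense the optimal strategy solves the convex program
\begin{equation}\label{eq:program}
\text{minimize }\int_T\tau\,d\mu\quad\text{subject to}\quad\lambda_s^{(p)}(\tau)\ge\lambda .
\end{equation}
Some logarithmic gap is unavoidable. For the Walsh system the value of \eqref{eq:program} is $O(s)$ when $p=1$ and $\lambda=1/18$, whereas random subsampling needs order $s\log s\log(N/s)$ rows for a wide range of $s$ \cite{BLLMR}. For the discrete Fourier system, the recent bound of \cite{BIK} has one logarithm fewer than ours.

The next result gives explicit feasible points of \eqref{eq:program}.

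\begin{corollary}\label{cor:beta}
There is an absolute constant $c_0>0$ with the following property. Let $\beta\ge0$ be a function on $T$ with
\begin{equation}\label{eq:beta}
\max_k\int_T(|\psi_k|-\beta)_+^2\,d\mu\le c_0/s .
\end{equation}
\begin{itemize}
\item[(a)] If $\nu\propto\beta^2$ and $m\gtrsim s^2L\int\beta^2\,d\mu$, then $(R_0)$ holds.
\item[(b)] If $\nu\propto\kappa\beta$ and $m\gtrsim sL\int\kappa\beta\,d\mu$, then $(R_1)$ holds, with $\ell_1$-minimization as the decoder.
\end{itemize}
Each conclusion has order $s$, an absolute constant $D$, and probability at least $1-\delta$. In (b), $\kappa$ may be replaced by any pointwise upper bound.
\end{corollary}

The choice $\beta=\kappa$ in (b) is the rule of \cite{KW}. But \eqref{eq:beta} lets each $\psi_k$ exceed $\beta$ on its own exceptional set, and these sets may cover all of $T$. So $\beta$ can be much smaller than $\kappa$ everywhere.

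We now fix a system $\psi_1,\dots,\psi_n$ and consider its tensor power, which consists of the $N=n^d$ functions $\Psi_{\mathbf k}=\psi_{k_1}\otimes\dots\otimes\psi_{k_d}$ on $T^d$. Write $\KL(g\|q)=\int g\log(g/q)\,d\mu$ for probability densities $g,q$. For $p\in\{0,1,2\}$ define
\begin{equation}\label{eq:cap}
\cC_p=\max_w\sum_{k=1}^n w_k\Big(\KL\big(|\psi_k|^2\,\big\|\,q_w\big)+p\,b_k\Big),
\end{equation}
where $w$ ranges over probability vectors and
\[
q_w=\sum_kw_k|\psi_k|^2,\qquad b_k=\int|\psi_k|^2\log\frac{\kappa}{|\psi_k|}\,d\mu\in[0,\infty).
\]
The number $\cC_0$ is the Shannon capacity of the channel with input $k$ and output density $|\psi_k|^2$.

\begin{theorem}\label{thm:tensor}
Fix $p\in\{0,1,2\}$ and $\eta>0$. Let $d\to\infty$ with $\log s=o(d)$.
\begin{itemize}
\item[(a)] There are densities on $T^d$ for which $m=\lceil e^{d(\cC_p+\eta)}\rceil$ samples give $(R_p)$ of order $s$ with probability tending to one. For $p\le1$, the density is a product and $D$ is absolute. For $p=1$, the decoder is $\ell_1$-minimization.
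\item[(b)] If $m\le e^{d(\cC_p-\eta)}$ and $\log D=o(d)$, then the probability of $(R_p)$ tends to zero, uniformly over all densities on $T^d$.
\end{itemize}
Moreover, $\cC_0\le\cC_1\le\frac12(\cC_0+\cC_2)\le\cC_2\le\log\|\kappa\|_{L^2(\mu)}^2$.
\end{theorem}

The last quantity is the exponent given by local coherence sampling. Our final theorem concerns the Chebyshev system in the angular variable: $\psi_0=1$ and $\psi_k(\theta)=\sqrt2\cos k\theta$ for $1\le k<n$, with the uniform probability measure $\mu$ on $[0,\pi]$.

\begin{theorem}\label{thm:cheb}
The tensor Chebyshev system has the following properties.
\begin{itemize}
\item[(a)] The numbers $e^{\cC_0},e^{\cC_1},e^{\cC_2}$ are at most $e/2,\ \sqrt e,\ 2$, respectively, and converge to these values as $n\to\infty$.
\item[(b)] For all $d,s$ and any set of $N$ multi-indices,
\[
m\gtrsim s\,L\exp\big(d/2+C\sqrt{d\log(2s)}\big)
\]
samples from $\mu^{\otimes d}$ give $(R_1)$ by $\ell_1$-minimization, with order $s$, an absolute constant $D$, and probability at least $1-\delta$.
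\item[(c)] For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds as $d\to\infty$. If $C_\eta^d\le s\le n$, $m\le s(2-\eta)^d$ and $\log D=o(d)$, then the probability of $(R_0)$, and hence of $(R_1)$, tends to zero uniformly over all densities.
\end{itemize}
\end{theorem}

\section{Probabilistic background}\label{sec:back}

Apart from the classical scalar tail bounds, we need the relative deviation inequality of Vapnik and Chervonenkis.

\begin{proposition}[{\cite[Theorem 5.1]{BBL}}]\label{prop:vc}
Let $Y,Y_1,\dots,Y_m$ be i.i.d. Let $\cB$ be a countable family of measurable sets with at most $e^H$ distinct intersections with any set of $2m$ points. With probability at least $1-\delta$, every $B\in\cB$ satisfies
\[
\PP(Y\in B)-\frac{\#\{i:Y_i\in B\}}m\le2\sqrt{\PP(Y\in B)\,\frac{H+\log(4/\delta)}m}.
\]
In particular, $\#\{i:Y_i\in B\}\ge\frac m2\PP(Y\in B)-2H-2\log(4/\delta)$.
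\end{proposition}

Several ideas in the proof of Theorem \ref{thm:suf} come from earlier work. Working one amplitude level at a time follows \cite{Bo,HR}. Averaging over a random classifier with a short description is the margin argument of \cite{SFBL}. Estimating inner products by length-squared sampling is standard in randomized linear algebra \cite{FKV,Ta}. Passing from sparse to compressible vectors by random sparsification is Maurey's method, used for this purpose in \cite{Ol,LM}. The additional step here is a test that also estimates its own variance, which removes any dependence on the size of the entries.

\section{A lower bound for arbitrary random vectors}\label{sec:unif}

Fix $s$ and $p\in\{0,1\}$, and write $P=P_p$. For $Y\in\C^N$ and admissible $(S,x)$, let
\begin{align*}
F_{S,x}(Y)&=\min_z\big\{|Y\cdot(x-z)|^2+\|z\|_2^2+P(z_{S^c})\big\},\\
G_x(Y)&=\min_z\big\{|Y\cdot(x-z)|^2+\|z\|_2^2+P(z)\big\}.
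\end{align*}
Taking $z=x$ and $z=0$ shows that $F_{S,x}\le1$ and $G_x(Y)\le|Y\cdot x|^2$.

\begin{proposition}\label{prop:unif}
Let $Y,Y_1,\dots,Y_m$ be i.i.d.\ in $\C^N$, with any distribution. With probability at least $1-\delta$, all admissible pairs satisfy
\[
\sum_{i=1}^mG_x(Y_i)\ge c\,m\,\E F_{S,x}(Y)-CL .
\]
\end{proposition}

The proof rests on the following lemma.

\begin{lemma}\label{lem:test}
For each $u\in(0,1]$ there is a family $\cB_u$ of measurable subsets of $\C^N$ with at most
\[
\exp\big(Cu^{-1}\log(2m)\log(2sN)\big)
\]
intersections with any $2m$ points, and with the following property. For each admissible $(S,x)$ there is a random $B\in\cB_u$ such that, for every fixed $Y\in\C^N$,
\[
F_{S,x}(Y)>2u\ \Longrightarrow\ \PP(Y\notin B)\le\frac1{2m},\qquad
G_x(Y)<\frac u{400}\ \Longrightarrow\ \PP(Y\in B)\le\frac1{2m}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z=\{z:\|z\|_2^2\le u,\ P(z)\le u\}$. This set is compact and is preserved by complex scalars of modulus at most one. Put
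\[
\rho=\max\Big\{\sqrt u,\ \max_{z\in\mathcal Z}|Y\cdot z|\Big\},\qquad V=Y/\rho .
\]
The map $Y\mapsto V$ does not depend on $(S,x)$. We claim that
\begin{align}
F_{S,x}(Y)>2u&\ \Longrightarrow\ |V\cdot x|\ge\max\{1,\sqrt u\,\|V_S\|_2\},\label{eq:yes}\\
G_x(Y)<u/400&\ \Longrightarrow\ |V\cdot x|<1/10.\label{eq:no}
\end{align}
If $|Y\cdot x|<\rho$, then either $|Y\cdot x|^2<u$ or some $z\in\mathcal Z$ has $Y\cdot z=Y\cdot x$. If $|Y\cdot x|<\sqrt u\|Y_S\|_2$, then some $z$ supported on $S$ with $\|z\|_2^2<u$ has $Y\cdot z=Y\cdot x$. In each case $F_{S,x}(Y)\le2u$, which proves \eqref{eq:yes}. Under the hypothesis of \eqref{eq:no}, a minimizer $z$ satisfies $|Y\cdot(x-z)|<\sqrt u/20$ and $20z\in\mathcal Z$. Hence $|Y\cdot x|<\rho/10$.

\medskip\noindent\textbf{The case $u<1/s$.} Use the deterministic set
\[
B=\big\{Y:\max(|\operatorname{Re}(V\cdot x)|,|\operatorname{Im}(V\cdot x)|)\ge1/2\big\}.
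\]
It makes no errors, by \eqref{eq:yes} and \eqref{eq:no}. For fixed $S$, its intersection with $2m$ given points is determined by $8m$ affine inequalities in at most $2s$ real variables. These have at most $(8m+1)^{2s}$ patterns of validity. There are at most $(2N)^s$ sets $S$, and $s<1/u$, so the required count follows.

\medskip\noindent\textbf{The case $u\ge1/s$.} Let $r=\lfloor su\rfloor\ge su/2$. Let $J=J(Y)$ index the $\min(r,N)$ largest entries of $Y$ in modulus, with ties broken by index. Every vector supported on $J$ with norm $\sqrt u$ lies in $\mathcal Z$. Therefore
\[
u\|V_J\|_2^2\le1,\qquad |V_k|^2\le\frac1{ur}\le\frac2{su^2}\quad(k\notin J).
\]
The number $Q=1+u\|V_{S\setminus J}\|_2^2$ satisfies
\begin{equation}\label{eq:Q}
u\|V_S\|_2^2\le Q\le2\max\{1,u\|V_S\|_2^2\}.
\end{equation}
We estimate each of $Q$ and $V\cdot x$ from $\ell=\lceil2000/u\rceil$ random coordinates.

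Draw $l_1,\dots,l_\ell$ independently and uniformly from $S$, and put
\[
\widehat Q=1+\frac1\ell\sum_{j=1}^\ell u|S|\,|V_{l_j}|^2\,\one_{\{l_j\notin J\}} .
\]
The summands lie in $[0,2/u]$ and have mean $Q-1$. By Chebyshev's inequality,
\[
\PP\big(|\widehat Q-Q|>Q/2\big)\le\frac{8(Q-1)}{u\ell Q^2}\le\frac2{u\ell}.
\]

Next, round the real and imaginary parts of $x$ toward zero to multiples of $1/(30s)$. The result $x^\circ$ is supported on $S$, with $\|x^\circ\|_2\le1$ and $\|x-x^\circ\|_2\le\sqrt u/20$. By \eqref{eq:Q}, $|V\cdot(x-x^\circ)|\le\sqrt Q/20$. Draw $k_1,\dots,k_\ell$ independently, equal to $k$ with probability $|x_k^\circ|^2$ and to a dummy symbol otherwise. Put
\[
\widehat W=\frac1\ell\sum_{j=1}^\ell V_{k_j}\big/\,\overline{x^\circ_{k_j}},
\]
where dummy symbols contribute zero. This variable has mean $V\cdot x^\circ$ and variance at most $\|V_S\|_2^2/\ell\le Q/(u\ell)$. Thus
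\[
\PP\big(|\widehat W-V\cdot x|>\sqrt Q/10\big)\le\frac{400}{u\ell}.
\]

With probability at least $3/4$, both estimates have the stated accuracy. Let the draw \emph{accept} $Y$ if $|\widehat W|\ge\frac25\widehat Q^{1/2}$. On the good event, \eqref{eq:yes} and \eqref{eq:Q} show that $F_{S,x}(Y)>2u$ implies
\[
|\widehat W|\ge\big(2^{-1/2}-\tfrac1{10}\big)\sqrt Q>\tfrac25\sqrt{3Q/2},
\]
so $Y$ is accepted. On the same event, \eqref{eq:no} shows that $G_x(Y)<u/400$ implies $|\widehat W|<\frac15\sqrt Q<\frac25\sqrt{Q/2}$, so $Y$ is rejected.

Let $\ell'$ be the least odd integer that is at least $8\log(2m)$. Let $B$ be the set of all $Y$ accepted by a majority of $\ell'$ independent draws. By Hoeffding's inequality, both error probabilities are at most $e^{-\ell'/8}\le1/(2m)$. The set $B$ is determined by $|S|$ and by $\ell\ell'$ triples $(l_j,k_j,x^\circ_{k_j})$. Each triple takes at most $N(N+1)(60s+1)^2$ values, which gives the required bound on the size of the family.
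\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unif}]
Both sides are continuous in $x$, so we may restrict $x$ to a countable dense set for each $S$. The families $\cB_u$ are then countable. Let $U=\{2^{-j}:0\le j\le\lceil\log_2m\rceil\}$. Apply Proposition \ref{prop:vc} to each $\cB_u$, $u\in U$, with failure probability $\delta/|U|$.

On the resulting event, fix $(S,x)$ and average over the random set of Lemma \ref{lem:test}. This gives
\[
\#\Big\{i:G_x(Y_i)\ge\frac u{400}\Big\}+\frac12\ \ge\ \frac m4\PP\big(F_{S,x}(Y)>2u\big)-\frac Cu\log(2m)\log(2sN)-2\log\frac{4|U|}\delta .
\]
Multiply by $u$ and sum over $U$. For numbers $G\ge0$ and $F\in[0,1]$,
\[
\sum_{u\in U}u\one_{\{G\ge u/400\}}\le800\,G,\qquad \sum_{u\in U}u\one_{\{F>2u\}}\ge\frac F4-\frac1m .
\]
Since $\sum_{u\in U}u\le2$ and $|U|\lesssim\log(2m)$, the proposition follows.
\end{proof}

\section{Recovery guarantees}\label{sec:rec}

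\subsection{Proof of Theorem \ref{thm:nec}}

Put $\tau=m\nu$, fix an admissible pair $(S,x)$, and let $I=\int\Phi_{S,x}\,d\mu\le1$. We bound the probability by $11D\sqrt I$. All integrals below are over $\{\tau>0\}$.

Let $z(t)$ be a measurable minimizer in \eqref{eq:Phi}. For $p=1$ the minimizer is unique and continuous in $(a(t),\tau(t))$. For $p=0$ one selects among finitely many quadratic problems. We would like to subtract $\sum_iz(t_i)$ from $x$, but the corrections could accumulate in coordinates that are used often. We first modify them there.

\medskip\noindent\textbf{Frequently used coordinates.} Let
\[
S'=S\cup\Big\{k:\int\tau\,P_p(z_{\{k\}})\,d\mu>\frac1s\Big\}.
\]
The penalty is additive over coordinates, so $|S'\setminus S|\le sI$. Let $z'(t)$ minimize $|f_{x-z'}(t)|^2+\tau(t)\|z'\|_2^2$ among vectors that agree with $z(t)$ off $S'$. Put $h(t)=f_{x-z'(t)}(t)$. Minimality and the normal equations give
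\begin{equation}\label{eq:normal}
\int\big(|h|^2+\tau\|z'\|_2^2\big)\,d\mu\le I,\qquad \tau z'_k=h\,\overline{\psi_k}\quad(k\in S').
\end{equation}

\medskip\noindent\textbf{The total correction is small.} Let $Z=\sum_iz'(t_i)$, so that $\E Z=\int\tau z'\,d\mu$. By \eqref{eq:normal} and Bessel's inequality, $\sum_{k\in S'}|\E Z_k|^2\le I$.

Let $k\notin S'$. If $p=1$, then $\int\tau|z_k|\,d\mu\le s^{-1/2}$, so $|\E Z_k|^2\le s^{-1/2}\int\tau|z_k|\,d\mu$. If $p=0$, then $\int_{\{z_k\ne0\}}\tau\,d\mu\le1$, so $|\E Z_k|^2\le\int\tau|z_k|^2\,d\mu$ by Cauchy--Schwarz. In both cases these terms sum to at most $I$. By independence,
\[
\E\|Z\|_2^2\le\|\E Z\|_2^2+\int\tau\|z'\|_2^2\,d\mu\le3I .
\]
The same bound holds for $Z^{(i)}=Z-z'(t_i)$.

The quantity $P_p(Z_{S'\setminus S})$ is at most $I$ for $p=0$, and at most $\sqrt I\,\|Z\|_2$ for $p=1$. Subadditivity gives $\E P_p(Z_{(S')^c})\le I$. Hence $\E P_p(Z_{S^c})\le3I$.

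\medskip\noindent\textbf{The corrected signal has small samples.} Put $v=x-Z$. Then
\[
(Av)_i=\frac{h(t_i)-f_{Z^{(i)}}(t_i)}{\sqrt{\tau(t_i)}} .
\]
Since $Z^{(i)}$ is independent of $t_i$, orthonormality yields
\[
\E\|Av\|_2^2\le2\int|h|^2\,d\mu+\frac2m\sum_i\E\|Z^{(i)}\|_2^2\le8I .
\]

\medskip\noindent\textbf{Conclusion.} We use the usual comparison of two signals with the same data (cf.\ \cite{CDD}). Take $\varepsilon=\|Av\|_2$. Under $(R_1)$, both $v$ and $0$ are consistent with the data $0$, so $\|v\|_2\le DP_1(Z_{S^c})+2D\|Av\|_2$. Under $(R_0)$, either $P_0(Z_{S^c})>1$ or $v$ is a difference of two $s$-sparse vectors. In the second case these two vectors are consistent with the same data, so $\|v\|_2\le2D\|Av\|_2$. Thus $(R_p)$ always implies
\[
1\le\|Z\|_2+D\,P_p(Z_{S^c})+2D\|Av\|_2 .
\]
The right side has expectation at most $(\sqrt3+3+2\sqrt8)D\sqrt I\le11D\sqrt I$. Apply Markov's inequality and take the infimum over $(S,x)$. \qed

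\subsection{Proof of Theorem \ref{thm:suf}}

Let $R=m/\int\tau\,d\mu$ and $Y_i=a(t_i)/\sqrt{\tau(t_i)}$. Then $Y_i$ is $\sqrt R$ times the $i$-th row of $A$. Since $\Phi_{S,x}$ vanishes where $\tau$ does,
\[
m\,\E F_{S,x}(Y_1)=R\int\Phi_{S,x}\,d\mu\ge R\lambda .
\]
Condition \eqref{eq:m} says that $R\lambda\ge CL$. By Proposition \ref{prop:unif}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:G}
\sum_iG_x(Y_i)\ge c_1R\lambda\qquad\text{for all $s$-sparse unit vectors $x$},
\end{equation}
where $c_1$ is absolute. As $G_x(Y)\le|Y\cdot x|^2$, this gives the inequality in (a). For the decoder, choose any $k$-sparse vector consistent with the data. From now on let $p=1$.

\medskip\noindent\textbf{Splitting the matrix.} Let $b=\log(2N/\delta)$ and $W_k=\sum_i\min\{1,b|A_{ik}|^2\}$. This is a sum of independent variables in $[0,1]$ with total mean at most $b$, so $\E e^{W_k}\le e^{(e-1)b}$. With probability at least $1-Ne^{-b}=1-\delta/2$, all $W_k$ are at most $3b$. We work on this event and on \eqref{eq:G}.

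Let $J_i=\{k:b|A_{ik}|^2>1\}$, and obtain $A'$ from $A$ by setting the entries with $k\in J_i$ to zero. Each column of $A'$ has squared norm at most $3$, and each $k$ belongs to at most $3b$ of the sets $J_i$.

\medskip\noindent\textbf{From sparse to compressible vectors.} Suppose that $\|x\|_2=1$ and $\|x\|_1\le\gamma\sqrt s$, where $\gamma=c_2\sqrt\lambda$ and $c_2\le1/20$ is a small absolute constant. Let $r_k=\min\{1,s|x_k|/(4\|x\|_1)\}$. Independently for each $k$, set $\tilde x_k=x_k/r_k$ with probability $r_k$, and $\tilde x_k=0$ otherwise. The vector $\xi=\tilde x-x$ has independent centered coordinates, and
\[
\E\|\tilde x\|_0\le s/4,\qquad \E\|\xi\|_2^2\le4\gamma^2,\qquad \E\|A'\xi\|_2^2\le12\gamma^2,\qquad \E\|\xi\|_1\le2\gamma\sqrt s .
\]
By Markov's inequality, and since $\frac14+\frac35<1$, some realization satisfies
\[
\|\tilde x\|_0\le s,\qquad\|\xi\|_2^2\le20\gamma^2\le\tfrac14,\qquad\|A'\xi\|_2^2\le60\gamma^2,\qquad\|\xi\|_1\le10\gamma\sqrt s\le\tfrac12\sqrt s .
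\]
In particular $\|\tilde x\|_2\ge1/2$. Apply \eqref{eq:G} to $\tilde x/\|\tilde x\|_2$, and bound the $i$-th minimum by taking $z=\xi_{J_i}/\|\tilde x\|_2$. Since $Y_i\cdot(\tilde x-\xi_{J_i})=\sqrt R\,(Ax+A'\xi)_i$, we get
\begin{align*}
c_1R\lambda&\le4R\|Ax+A'\xi\|_2^2+3b\big(4\|\xi\|_2^2+2\|\xi\|_1/\sqrt s\big)\\
&\le8R\|Ax\|_2^2+480R\gamma^2+6b .
\end{align*}
Here $b\lesssim L$. If $c_2$ is small and the constant in \eqref{eq:m} is large, it follows that $\|Ax\|_2^2\ge c_1\lambda/16$. By homogeneity,
\begin{equation}\label{eq:width}
\|v\|_2\le C\lambda^{-1/2}\big(\|Av\|_2+\|v\|_1/\sqrt s\big)\qquad\text{for all }v\in\C^N .
\end{equation}

\medskip\noindent\textbf{Cone and tube constraints.} The error $v=x-x^\#$ satisfies $\|Av\|_2\le2\varepsilon$. If $S$ indexes the $k$ largest entries of $x$, then $\|x^\#\|_1\le\|x\|_1$ gives $\|v_{S^c}\|_1\le\|v_S\|_1+2\sigma_k(x)_1$. Hence $\|v\|_1\le2\sqrt k\|v\|_2+2\sigma_k(x)_1$. Insert these bounds in \eqref{eq:width}. For $k\le c\lambda s$, the term containing $\|v\|_2$ is absorbed into the left side, and (b) follows. \qed

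\subsection{Proof of Corollary \ref{cor:beta}}

We show that if the left side of \eqref{eq:beta} is at most $1/(8s)$, then
\begin{equation}\label{eq:feas}
\lambda_s^{(0)}(4s^2\beta^2)\ge\tfrac14,\qquad\lambda_s^{(1)}(2s\kappa\beta)\ge\tfrac1{18}.
\end{equation}
The corollary then follows from Theorem \ref{thm:suf}, applied with a sufficiently large absolute multiple of $s$ in place of $s$.

Fix an admissible pair and let $\Gamma=\{K_S\le4s\beta^2\}$. By the triangle inequality,
\[
\sqrt{K_S}\le\sqrt s\,\beta+\Big(\sum_{k\in S}(|\psi_k|-\beta)_+^2\Big)^{1/2}.
\]
Off $\Gamma$ we therefore have $|f_x|^2\le K_S\le4\sum_{k\in S}(|\psi_k|-\beta)_+^2$. It follows that $\int_\Gamma|f_x|^2\,d\mu\ge1/2$.

Let $p=0$ and $\tau=4s^2\beta^2$, so that $\tau\ge sK_S$ on $\Gamma$. If $z_{S^c}\ne0$, the expression in \eqref{eq:Phi} is at least $\tau/s\ge|f_x|^2$. Otherwise it is at least $|f_{x-z}|^2+|f_z|^2\ge|f_x|^2/2$.

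Let $p=1$ and $\tau=2s\kappa\beta$. On $\Gamma$ we have $\tau\ge\kappa\sqrt{sK_S}\ge\max\{K_S,\sqrt s\,\kappa|f_x|\}$. For every $z$,
\[
|f_x|\le|f_{x-z}|+\sqrt{K_S}\,\|z\|_2+\kappa\|z_{S^c}\|_1 .
\]
One of the three terms is at least $|f_x|/3$, and the corresponding term in \eqref{eq:Phi} is then at least $|f_x|^2/9$. Integrating over $\Gamma$ proves \eqref{eq:feas}. Only the inequalities $|\psi_k|\le\kappa$ were used. \qed

\section{Sampling estimates for tensor powers}\label{sec:tensor}

We prove Theorem \ref{thm:tensor}. In this section, constants may depend on the base system and on $\eta$. The appearance of relative entropy parallels the sample size $e^{\KL}$ for importance sampling found in \cite{CD}. Write $\kappa_d=\kappa^{\otimes d}$, which is the local coherence of the tensor power, and
\[
H_k(q)=\KL\big(|\psi_k|^2\,\big\|\,q\big)+p\,b_k=\int|\psi_k|^2\log\frac{\kappa^p|\psi_k|^{2-p}}q\,d\mu .
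\]
For every $w$ and every density $q$,
\begin{equation}\label{eq:gibbs}
\sum_kw_kH_k(q)=\sum_kw_kH_k(q_w)+\KL(q_w\|q)\ge\sum_kw_kH_k(q_w).
\end{equation}
Taking $q=\kappa^2/\|\kappa\|_2^2$ gives $\cC_2\le\log\|\kappa\|_2^2$. The other inequalities in the theorem hold because \eqref{eq:cap} is convex and nondecreasing in $p$. Below, $w$ denotes a maximizer in \eqref{eq:cap}.

\subsection{The upper bound}

We start with the standard optimality argument for channel capacity \cite{Ga}. Fix $k$ and $\alpha\in(0,1)$. Mixing $w$ with the point mass at $k$ gives the output density $q'=(1-\alpha)q_w+\alpha|\psi_k|^2$. By maximality and \eqref{eq:gibbs},
\[
\cC_p\ge(1-\alpha)\sum_jw_jH_j(q')+\alpha H_k(q')\ge(1-\alpha)\cC_p+\alpha H_k(q').
\]
So $H_k(q')\le\cC_p$. Since $q'\le q_w+\alpha\kappa^2$, the density
\[
q=\frac{q_w+\alpha\kappa^2}{1+\alpha\|\kappa\|_2^2}
\]
satisfies $H_k(q)\le\cC_p+\eta/4$ for all $k$, once $\alpha$ is small.

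Under the law $|\psi_k|^2d\mu$, the variable $\log(\kappa^p|\psi_k|^{2-p}/q)$ is bounded above and has mean $H_k(q)$. There are finitely many $k$. With $M=e^{d(\cC_p+\eta/2)}$, Chernoff's bound therefore gives
\begin{equation}\label{eq:tail}
\int_{B_{\mathbf k}}|\Psi_{\mathbf k}|^2\le e^{-cd},\qquad\text{where }
B_{\mathbf k}=\big\{\kappa_d^p|\Psi_{\mathbf k}|^{2-p}>Mq^{\otimes d}\big\},
\end{equation}
uniformly in $\mathbf k$.

For $p=0$ take $\beta=(Mq^{\otimes d})^{1/2}$. For $p=1$ take $\beta=Mq^{\otimes d}/\kappa_d$, with $\beta=0$ where $\kappa_d=0$. In both cases \eqref{eq:tail} implies \eqref{eq:beta} for large $d$. The integral in Corollary \ref{cor:beta} equals $M$, and the density is $q^{\otimes d}$. With $\delta=e^{-d}$ we have $s^2L=e^{o(d)}$, which proves (a) for $p\le1$.

For $p=2$, the set $B=B_{\mathbf k}$ does not depend on $\mathbf k$. We discard it, as in the domain truncation of \cite{HD}, and sample from $q^{\otimes d}$ conditioned on $B^c$. Then $|A_{i\mathbf k}|^2\le M/m\le e^{-\eta d/2}$. Each entry of $A^*A$ is a sum of independent terms bounded by $M/m$, with total variance at most $M/m$. By \eqref{eq:tail}, its mean is within $e^{-cd}$ of the corresponding entry of the identity. Bernstein's inequality and a union bound over the $n^{2d}$ entries show that, with probability tending to one, every entry of $A^*A-\mathrm{Id}$ is at most $e^{-cd}+e^{-\eta d/8}$ in modulus. Since $s=e^{o(d)}$, Gershgorin's theorem gives $(R_2)$.

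\subsection{The lower bound}

Let $\nu$ be any density on $T^d$. Put $\tau=m\nu$, $w_{\mathbf k}=w_{k_1}\cdots w_{k_d}$ and
\[
\Theta=\sum_{\mathbf k}w_{\mathbf k}\int_{\{\Psi_{\mathbf k}\ne0\}}\min\big\{|\Psi_{\mathbf k}|^2,\ 2\tau\,(|\Psi_{\mathbf k}|/\kappa_d)^p\big\}.
\]
Draw $(\mathbf k,t)$ with joint density $w_{\mathbf k}|\Psi_{\mathbf k}(t)|^2$. Then $\log(\kappa_d^p|\Psi_{\mathbf k}|^{2-p}/q_w^{\otimes d})$ is a sum of $d$ independent copies of a variable $X$ with $\E X=\cC_p$. Also $\E e^{-X}\le1$, because $\kappa\ge|\psi_k|$. By Chernoff's bound, the sum is below $d(\cC_p-\eta/2)$ with probability at most $e^{-cd}$. On that event we use the first term of the minimum. Off it,
\[
(|\Psi_{\mathbf k}|/\kappa_d)^p\le e^{-d(\cC_p-\eta/2)}\,|\Psi_{\mathbf k}|^2/q_w^{\otimes d}.
\]
Since $\sum_{\mathbf k}w_{\mathbf k}|\Psi_{\mathbf k}|^2=q_w^{\otimes d}$ and $\int\tau=m$, we obtain
\[
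\Theta\le e^{-cd}+2me^{-d(\cC_p-\eta/2)}\le e^{-cd}+2e^{-\eta d/2}.
\]

Let $p\le1$. In \eqref{eq:Phi}, take $S=\{\mathbf k\}$ and $f_x=\Psi_{\mathbf k}$. The value at $t$ can be cancelled by a vector $z$ supported on one coordinate that attains $\kappa_d(t)$. Its norm is $|\Psi_{\mathbf k}(t)|/\kappa_d(t)\le1$, so it costs at most $2\tau(|\Psi_{\mathbf k}|/\kappa_d)^p$. Comparing with $z=0$ and averaging over $\mathbf k$ gives $\lambda_s^{(p)}(\tau)\le\Theta$. Theorem \ref{thm:nec} proves (b).

Let $p=2$. Under $(R_2)$, every entry satisfies $|A_{i\mathbf k}|^2\le2$, so all samples lie in $\Gamma=\{\kappa_d^2\le2\tau\}$. Every column also has squared norm at least $1/2$. Hence
\[
\sum_{\mathbf k}w_{\mathbf k}\sum_{i:\,t_i\in\Gamma}|A_{i\mathbf k}|^2\ge\tfrac12 .
\]
The left side has expectation at most $\sum_{\mathbf k}w_{\mathbf k}\int_\Gamma|\Psi_{\mathbf k}|^2\le\Theta$. So $(R_2)$ has probability at most $2\Theta$. \qed

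\section{Illustrations}\label{sec:ill}

\subsection{A pair of bases with three different thresholds}

Take the standard basis of $\C^2$ and its rotation by $\pi/6$. The associated channel is binary symmetric with crossover probability $1/4$. Moreover $\kappa^2=3/4$ and $b_1=b_2$, so the uniform $w$ is optimal for every $p$. We find
\[
\cC_0=\tfrac34\log3-\log2,\qquad\cC_2=\log\tfrac32=\log\|\kappa\|_2^2,\qquad\cC_1=\tfrac12(\cC_0+\cC_2).
\]
The tensor powers are bases of $\C^N$ with $N=2^d$. For $s=N^{o(1)}$, the optimal numbers of samples for $(R_0)$, $(R_1)$ and $(R_2)$ are
\[
N^{0.188\ldots+o(1)},\qquad N^{0.386\ldots+o(1)},\qquad N^{0.584\ldots+o(1)} .
\]
Here the local coherence bound has the right exponent for the restricted isometry property, but it exceeds the cost of stable and robust recovery by a power of $N$.

\subsection{Chebyshev expansions: proof of Theorem \ref{thm:cheb}}

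\noindent\textbf{(a)} The Fourier series $\log(2\cos^2\theta)=-\log2+2\sum_{j\ge1}(-1)^{j+1}j^{-1}\cos2j\theta$ gives
\[
\int\psi_k^2\log\psi_k^2\,d\mu=1-\log2\qquad(k\ge1).
\]
Put $E_p=(1-\frac p2)(1-\log2)+\frac p2\log2$. Its exponentials for $p=0,1,2$ are $e/2,\sqrt e,2$. Since $\kappa^2\le2$, taking $q=1$ in \eqref{eq:gibbs} gives $\cC_p\le E_p$. Taking $w$ uniform on $\{1,\dots,n-1\}$ gives
\[
\cC_p\ge\Big(1-\frac p2\Big)(1-\log2)+\frac p2\int q_w\log\kappa^2\,d\mu-\int q_w\log q_w\,d\mu .
\]
As $n\to\infty$ we have $q_w\to1$ and $\kappa^2\to2$ almost everywhere, with $0\le q_w\le2$ and $1\le\kappa^2\le2$. By dominated convergence, the right side tends to $E_p$.

\medskip\noindent\textbf{(b)} Under the law $\Psi_{\mathbf k}^2\,d\mu^{\otimes d}$, the variable $\log|\Psi_{\mathbf k}|$ is a sum of at most $d$ independent variables. Their common distribution does not depend on $\mathbf k$. It is bounded above by $\log\sqrt2$, and has mean $(1-\log2)/2$ and finite variance. For the constant $\beta=(e/2)^{d/2}e^y$ with $0\le y\le d$, the one-sided Bernstein inequality gives
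\[
\int_{\{|\Psi_{\mathbf k}|>\beta\}}\Psi_{\mathbf k}^2\le e^{-cy^2/d}.
\]
For $y>d$ the left side is zero. Thus $y=C\sqrt{d\log(2s)}$ ensures \eqref{eq:beta}. Apply Corollary \ref{cor:beta}(b) with the coherence bound $2^{d/2}$, noting that $2^{d/2}\beta=e^{d/2+y}$.

\medskip\noindent\textbf{(c)} We construct sparse functions that concentrate where $K_S$ is nearly as large as possible. Fix an integer $\ell>1/\eta$, and let $g$ be the multiple of $\cos^\ell\theta$ with unit norm in $L^2(\mu)$. Below, $C_\ell$ denotes constants that depend only on $\ell$. For integers $1\le h\le H=\lfloor(n-1)/\ell\rfloor$, define
\[
f^{h}(\theta)=\prod_{j=2}^dg(h\theta_j),\qquad v(\theta)=\prod_{j=2}^d\frac{g(\theta_j)^2}{2\cos^2\theta_j}.
\]
The function $f^h$ has unit norm, has at most $(\ell+1)^{d-1}$ nonzero coefficients, and satisfies $|f^h|^2\le C_\ell^d$. Let $S_h$ consist of the indices of these coefficients together with all $(k,h,\dots,h)$ with $1\le k\le s/2$. If $C_\eta$ is large, then $|S_h|\le s$.

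Since $\cos^2\alpha+\cos^22\alpha\ge7/16$, we have $\sum_{1\le k\le s/2}\psi_k^2\gtrsim s$ everywhere. Hence
\[
K_{S_h}(\theta)\gtrsim s\prod_{j=2}^d2\cos^2(h\theta_j).
\]
Let $\tau=m\nu$, and write $\Phi_h$ for the function \eqref{eq:Phi} associated with $S_h$ and $f^h$. Cancelling $f^h(\theta)$ by a vector supported on $S_h$ costs $\tau|f^h|^2/K_{S_h}$. Comparing with $z=0$ and averaging over $h$, we obtain
\begin{equation}\label{eq:avg}
\frac1H\sum_{h=1}^H\Phi_h(\theta)\le\min\Big\{C_\ell^d,\ \frac{C\tau(\theta)\bar v(\theta)}s\Big\},\qquad\text{where }\bar v(\theta)=\frac1H\sum_{h=1}^Hv(h\theta).
\end{equation}

The function $v$ is a cosine polynomial whose coefficients have absolute sum at most $C_\ell^d$. Since $\int\cos^{2\ell-2}d\mu\big/\int\cos^{2\ell}d\mu=2\ell/(2\ell-1)$, its constant term is $v_0=(2-1/\ell)^{1-d}$. The dilates of each nonconstant term are mutually orthogonal, so $\|\bar v-v_0\|_{L^2}\le C_\ell^d/\sqrt H$. By Chebyshev's inequality, the set $\{\bar v>2v_0\}$ has measure at most $C_\ell^d/H$. Use the first bound in \eqref{eq:avg} on this set and the second bound off it. This gives
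\[
\lambda_s^{(0)}(m\nu)\le\frac{C_\ell^d}H+\frac{Cmv_0}s\le e^{-d}+C\Big(\frac{2-\eta}{2-1/\ell}\Big)^d,
\]
provided $C_\eta$ is large. The right side is exponentially small, and Theorem \ref{thm:nec} completes the proof. \qed

\section{Summary and outlook}\label{sec:sum}

For an arbitrary orthonormal system, the retained energy determines which densities give the guarantee of \cite{KW}, up to logarithmic oversampling and a constant factor in the sparsity. For tensor powers with subexponential sparsity, local coherence enters the optimal exponent with power zero for robust recovery, power one for stable and robust recovery, and power two for the restricted isometry property.

Our lower bounds concern independent sampling, uniform guarantees and the weighted noise model. They do not address deterministic or adaptive designs, or other norms on the noise. The program \eqref{eq:program} is convex, but its constraint ranges over exponentially many supports, and we give no efficient general algorithm for it.

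Two further questions seem natural. The first is whether the method of \cite{BIK} can remove one factor $\log m$ from Theorem \ref{thm:suf}. The second is to find the optimal exponent for tensor powers when $s=e^{\alpha d}$. For Chebyshev expansions of high degree, Theorem \ref{thm:cheb} shows that the cost of stable and robust recovery per unit of sparsity passes from $(\sqrt e)^d$ to $2^d$ between the two extreme regimes. We do not know the intermediate behavior.

\end{document}
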